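\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Mc{\mathcal{M}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\tr}{tr}

\title{An Explicit Martingale Brenier Theorem\\ for the Variance of a Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We maximize, over martingale couplings in $\R^d$, the expected squared gain $(\theta(X)\cdot(Y-X))^2$ of a $C^2$ portfolio $\theta$ with definite Jacobian matrix. This covers the square of Brenier's coupling function $x\cdot y$ and the variance swap on a basket. We assume that the first marginal has a density, together with a fourth moment condition. In the plane, for an arbitrary second marginal, the maximizer is unique and is carried by three graphs. In every dimension, almost every optimal transition law which is not contained in a hyperplane consists of exactly $d+1$ atoms. For irreducible marginals, the conditional law of the gain is the same under all maximizers and consists of at most $d+1$ atoms. If moreover the second marginal has a density, these atoms are eigenvalues of an explicit matrix built from the first derivatives of the optimal hedge, and the price increments are read from its eigenvectors. An example shows that the maximizer itself need not be unique when $d\ge3$. The planar result extends to finitely many marginals.
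\end{abstract}

\section{Introduction}

Suppose that the joint laws $\mu$ and $\nu$ of $d$ asset prices are known at two dates. The largest arbitrage-free price of a claim $c(X,Y)$ is then the supremum of $\E[c(X,Y)]$ over the martingales $(X,Y)$ with these marginals. This formulation of the robust hedging problem of Hobson \cite{Hobson} is due to Beiglb\"ock, Henry-Labord\`ere and Penkner \cite{BHP} and to Galichon, Henry-Labord\`ere and Touzi \cite{GHT}. It calls for a martingale version of the theorem of Brenier \cite{Brenier}. For the coupling function $x\cdot y$, an absolutely continuous source and an arbitrary target, that theorem makes three assertions: the optimizer is unique, it splits no mass, and it is computed from the derivative of a dual solution.

A martingale has to split mass. The natural substitute for a map is a transition law carried by the vertices of a simplex, hence by at most $d+1$ points. Such models are the complete markets, see Jacod and Shiryaev \cite{JS}. For $d=1$, all three assertions have their counterpart under the martingale Spence-Mirrlees condition $c_{xyy}>0$. The optimizer is the binomial left-curtain coupling of Beiglb\"ock and Juillet \cite{BJ}, and Henry-Labord\`ere and Touzi \cite{HLT} computed it together with the optimal hedge. Their main application is the variance swap.

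For $d\ge2$, uniqueness is known for distance costs when the target is discrete, by Ghoussoub, Kim and Lim \cite{GKL}, and for a minimization problem with radial marginals, by Lim \cite{Lim}. The stretched Brownian motion of \cite{BBHK} is unique in every dimension, but it optimizes a functional which is not the price of a claim $c(X,Y)$. For smooth claims there is a serious obstruction, found by De March \cite{DM}. The points reached from $x$ solve a system of $d$ nonlinear equations, and any finite set of nondegenerate solutions which surrounds $x$ occurs for some marginals. Quadratic equations may already have $2^d$ solutions, against the $d+1$ points of a complete market.

This paper rests on the observation that the obstruction disappears for one of the most common multi-asset payoffs, the squared gain of a portfolio:
\[
c(x,y)=\tfrac12\big(\theta(x)\cdot(y-x)\big)^2 .
\]
Here the system is an eigenvalue problem of size $d+1$, and the eigenvalue is the gain. Let $\theta$ be $C^2$ with definite Jacobian matrix, let $\mu$ be absolutely continuous, and assume the fourth moment condition of Assumption \ref{ass} below. We prove the following.

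\medskip
\noindent- For $d=2$ and every $\nu$, the optimizer is unique and trinomial (Theorem \ref{thm-plane}).

\noindent- For every $d$ and $\nu$, an optimal transition law either lies in a hyperplane or is carried by exactly $d+1$ points. In the second case it is common to all optimizers (Theorem \ref{thm-span}).

\noindent- For every $d$ and irreducible marginals, all optimizers begin with the same $(d+1)$-nomial step, after which the value of the portfolio no longer moves. When $\nu$ has a density, this step is given by an explicit spectral formula in the derivatives of the optimal hedge (Theorem \ref{thm-explicit}).
\medskip

These results have two limits. First, the formula is explicit in the sense of Brenier's theorem: it involves the dual solution, for which we have no closed form. Second, for $d\ge3$ the uniqueness of the whole coupling is false for these payoffs (Proposition \ref{prop-three}). We do not know whether another smooth payoff has a unique optimizer for all such marginals when $d\ge3$.

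Section \ref{sect-one} recalls the one-dimensional theorem in the form which suggests our construction. The main results are stated in Section \ref{sect-main}, and Section \ref{sect-n} treats several marginals. The proofs are given in Section \ref{sect-proofs}, and the counterexample in Section \ref{sect-example}.

\section{The Martingale Brenier Theorem in One Dimension}
\label{sect-one}

This section is only a motivation. For probability measures $\mu\preceq\nu$ in convex order, we write $\Mc_2(\mu,\nu)$ for the set of laws $\P$ of pairs $(X,Y)$ with $X\sim\mu$, $Y\sim\nu$ and $\E^\P[Y|X]=X$. A semi-static superhedge of $c$ is a triple $(\varphi,\psi,h)$ such that
\begin{equation}\label{superhedge}
\varphi(x)+\psi(y)+h(x)\cdot(y-x)\ \ge\ c(x,y)\qquad\mbox{for all }x,y.
\end{equation}

\begin{Theorem}[\cite{BJ,HLT,BHT}]
Let $d=1$, let $\mu$ be atomless, and let $c$ be smooth with linear growth and $c_{xyy}>0$. Then $\E^\P[c(X,Y)]$ has a unique maximizer in $\Mc_2(\mu,\nu)$. It is carried by the graphs of two maps $T_d(x)\le x\le T_u(x)$.
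\end{Theorem}

Under an additional condition on the marginals, an optimal superhedge is constructed in \cite{HLT}. Where $T_d<T_u$, its dynamic part satisfies
\begin{equation}\label{hprime}
h'=\frac{c_x(\cdot,T_u)-c_x(\cdot,T_d)}{T_u-T_d}.
\end{equation}
We read this relation backwards, as a way to recover the maps from the hedge. Take $c(x,y)=\frac12\theta(x)^2\eta^2$ with $\eta=y-x$. At a point of equality in \eqref{superhedge}, the first order condition in $x$ is
\[
\theta\theta'\eta^2=(h'+\theta^2)\eta+\varphi'-h,
\quad\mbox{that is,}\quad
\begin{pmatrix}0&\theta\\[2pt] \frac{\varphi'-h}{\theta'}&\frac{h'+\theta^2}{\theta'}\end{pmatrix}
\begin{pmatrix}1\\ \eta\end{pmatrix}
=\theta\eta\begin{pmatrix}1\\ \eta\end{pmatrix}.
\]
The two possible gains $\theta\eta$ are the eigenvalues of this matrix, and \eqref{hprime} says that their sum is its trace. Unlike the monotonicity which defines the left-curtain coupling, this description does not use the order of the real line.

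\section{The Two-Marginals Problem in $\R^d$: Main Results}
\label{sect-main}

\subsection{Problem formulation}

Let $O\subset\R^d$ be open and convex. A portfolio is a map $\theta:O\to\R^d$, with Jacobian matrix $D\theta=(\partial_j\theta_i)_{i,j}$. Its gain and the corresponding payoff are
\[
R(x,y):=\theta(x)\cdot(y-x),\qquad c(x,y):=\tfrac12R(x,y)^2 .
\]

\begin{Assumption}\label{ass}
{\rm (i)} $\theta$ is of class $C^2$, and $\xi\cdot D\theta(x)\xi\neq0$ for all $x\in O$ and $\xi\neq0$.
\\
{\rm (ii)} $\mu$ is absolutely continuous, $\mu(O)=1$, $\mu\preceq\nu$, and $\int|\theta|^4d\mu+\int|y|^4\nu(dy)<\infty$.
\end{Assumption}

By (i), $D\theta$ is invertible, and $t\mapsto\theta(x+te)\cdot e$ is strictly monotone for $e\ne0$. In particular $\theta$ vanishes at most once. We study the upper bound
\[
P_2(\mu,\nu):=\sup_{\P\in\Mc_2(\mu,\nu)}\E^\P[c(X,Y)].
\]
The payoff is continuous and is dominated by a multiple of $|\theta(x)|^4+|x|^4+|y|^4$. Since $\Mc_2(\mu,\nu)$ is nonempty and weakly compact, the supremum is attained. The maximizers are called {\it optimal}, and they form a convex set.

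We write $\P(dx,dy)=\mu(dx)\P_x(dy)$. A subset of $\R^d$ {\it spans} if it is not contained in an affine hyperplane, and a measure spans if its support does. A probability measure is {\it simplicial} if its support is affinely independent. It then has at most $d+1$ atoms, whose weights are determined by the barycenter.

\subsection{Martingale version of the Brenier Theorem}

The first two results impose no regularity on $\nu$ and no irreducibility.

\begin{Theorem}\label{thm-plane}
Let $d=2$, and let Assumption \ref{ass} hold. Then there is a unique optimal $\P^*\in\Mc_2(\mu,\nu)$, and $\P^*_x$ is simplicial for $\mu$-a.e. $x$. In particular, $\P^*$ is carried by the graphs of three maps.
\end{Theorem}

\begin{Theorem}\label{thm-span}
Let $d\ge1$, let Assumption \ref{ass} hold, and let $\P,\P'$ be optimal. Then, for $\mu$-a.e. $x$ such that $\P_x$ spans:
\\
{\rm (i)} the support of $\P_x$ consists of exactly $d+1$ points, with distinct gains $R(x,\cdot)$,
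\\
{\rm (ii)} $\P'_x=\P_x$.
\end{Theorem}

Thus an optimal model whose conditional covariance matrix is a.s. invertible is a complete market, and is the only optimal model.

\subsection{Explicit construction}

We say that $(\mu,\nu)$ is {\it irreducible} if $\mu\otimes\nu\ll\hat\P$ for some $\hat\P\in\Mc_2(\mu,\nu)$; see \cite{DMT,BBST} for this notion. It holds, for instance, if $\nu$ is the convolution of $\mu$ with a centered nondegenerate Gaussian law.

\begin{Definition}
An optimal hedge is a Borel triple $(\varphi,\psi,h)$ which satisfies \eqref{superhedge}, with equality $\P$-a.s. for every optimal $\P$. The functions $\varphi$ and $\psi$ may equal $+\infty$ on a $\mu$-null and a $\nu$-null set, respectively. No integrability is required.
\end{Definition}

At a point $x$ where $(\varphi,h)$ is approximately differentiable, we define the square matrix of size $d+1$
\begin{equation}\label{N}
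N(x):=\begin{pmatrix}
0&\theta^\top\\[3pt]
(D\theta^\top)^{-1}(\nabla\varphi-h)&(D\theta^\top)^{-1}(Dh^\top+\theta\theta^\top)
\end{pmatrix}(x).
\end{equation}

\begin{Theorem}\label{thm-explicit}
Let $d\ge1$, let Assumption \ref{ass} hold, and let $(\mu,\nu)$ be irreducible.
\\
{\rm (i)} An optimal hedge exists.
\\
{\rm (ii)} There is a simplicial martingale kernel $T_*$ such that, under every optimal $\P$,
\[
Y_*:=\E^\P\big[Y\,\big|\,X,R(X,Y)\big]\quad\mbox{has conditional law $T_*(X,\cdot)$ given $X$.}
\]
In particular, the conditional law of $R(X,Y)=R(X,Y_*)$ given $X$ does not depend on $\P$, and is carried by at most $d+1$ points. The optimal plans are exactly the laws of $(X,Y)$ for the martingales $(X,Y_*,Y)$ with $(X,Y_*)\sim\mu(dx)T_*(x,dy)$ and $Y\sim\nu$.
\\
{\rm (iii)} Assume further that $\nu$ is absolutely continuous, and let $(\varphi,\psi,h)$ be an optimal hedge. Then $(\varphi,h)$ is approximately differentiable $\mu$-a.e., and for every optimal $\P$,
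\begin{equation}\label{eigen}
N(X)\begin{pmatrix}1\\ Y-X\end{pmatrix}=R(X,Y)\begin{pmatrix}1\\ Y-X\end{pmatrix},\qquad\P\mbox{-a.s.}
\end{equation}
For $\mu$-a.e. $x$, the vector $(1,0)\in\R\times\R^d$ is, in a unique way, a sum of eigenvectors of $N(x)$ with distinct eigenvalues. These have the form $w_i(1,\eta_i)$ with $w_i>0$, and
\begin{equation}\label{Tstar}
T_*(x,dy)=\sum_iw_i\,\delta_{x+\eta_i}(dy).
\end{equation}
For a general $\nu$, the conclusions of {\rm (iii)} hold for $\mu$-a.e. $x$ such that $\P_x$ spans.
\end{Theorem}

Formulas \eqref{N} and \eqref{Tstar} take the place of Brenier's formula $T=\nabla\varphi$. They imply that the $k$-th conditional moment of the gain is the upper left entry of $N(x)^k$.

By Theorem \ref{thm-span}, $Y=Y_*$ wherever the transition law spans. In general, the second step from $Y_*$ to $Y$ is orthogonal to $\theta(X)$. From dimension three on, it may be performed in several ways.

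\begin{Proposition}\label{prop-three}
Let $d\ge3$ and $\theta(x)=x$. There are compactly supported, absolutely continuous $\mu\preceq\nu$ with infinitely many optimal plans.
\end{Proposition}

\begin{Remark}
The two-step description in Theorem \ref{thm-explicit} {\rm (ii)} has the same form as the theorem of Gozlan and Juillet \cite{GJ} on barycentric transport, where a unique map is followed by an arbitrary martingale.
\end{Remark}

\subsection{Comparison with De March \cite{DM}}

It is proved in \cite{DM}, under suitable assumptions, that the support of an optimal $\P_x$ lies in a set $\{y:c_x(x,y)=A_x(y)\}$ with $A_x$ affine. Our Lemma \ref{lem-eigen} is this first order condition, which we prove again in the generality that we need. For generic smooth payoffs in even dimension, \cite{DM} also produces marginals with densities whose optimizer needs $d+2$ graphs. This does not contradict Theorem \ref{thm-plane}. For our payoff, the quadratic forms
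\[
c_{x_iyy}[\eta,\eta]=2\,(\theta\cdot\eta)\,(\partial_i\theta\cdot\eta),\qquad i=1,\ldots,d,
\]
have a common linear factor, which is not the generic situation. This factorization plays the role of the Spence-Mirrlees condition. It turns the first order condition into an eigenvalue problem, as in the method of multiplication matrices for polynomial systems \cite{CLO}.

In exchange, a multiple eigenvalue gives a whole affine space of solutions, so the first order condition alone does not even bound the number of atoms. The main step of the proof, Lemma \ref{lem-span}, excludes multiple eigenvalues at the points where the support spans. It uses the convexity of the payoff in $y$. The argument is reminiscent of the theorem of Boillat \cite{Boillat} on multiple characteristic speeds of conservation laws.

\subsection{Comparison with Ghoussoub, Kim and Lim \cite{GKL}}

For the minimization of $|x-y|$ with $\mu$ absolutely continuous and $\mu\wedge\nu=0$, it was conjectured in \cite{GKL} that optimal kernels are simplicial. This was proved there for discrete $\nu$, and disproved in general in \cite{DM}. Theorem \ref{thm-plane} establishes that structure in the plane for every $\nu$, with a different payoff. We borrow from \cite{GKL} the way to handle reducible marginals: dual variables are constructed locally from finite subsets of the support, and the remaining mass moves along non-crossing segments. Lemmas \ref{lem-local} and \ref{lem-segments} are short versions of these two steps.

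\subsection{Some examples}

\begin{Example}[The square of Brenier's coupling function]
For $\theta(x)=x$, we have $\frac12(x\cdot y)^2=c(x,y)+|x|^2x\cdot(y-x)+\frac12|x|^4$. The last two terms have the same expectation under all martingale couplings. Hence, in the plane, $\E[(X\cdot Y)^2]$ has a unique maximizer in $\Mc_2(\mu,\nu)$ as soon as $\mu\preceq\nu$, $\mu$ has a density and $\nu$ has a fourth moment. This maximizer is trinomial.
\end{Example}

\begin{Example}[Variance swap on a basket]\label{ex-basket}
Let $O=(0,\infty)^d$ and $\theta_j(x)=a_j/x_j$, with weights $a_j>0$. Then $D\theta$ is negative definite, and
\[
2c(x,y)=\Big(\sum_{j=1}^da_j\,\frac{y_j-x_j}{x_j}\Big)^2
\]
is the squared return of the basket with weights $a_j$.
\end{Example}

\begin{Example}[Dispersed marginals]
Suppose that no point of $\supp\mu$ is a convex combination of $d$ points of $\supp\nu$. This holds when $\nu$ is concentrated near the vertices of a simplex and $\mu$ near its center. By Carath\'eodory's theorem, all martingale kernels span. Under Assumption \ref{ass}, the optimizer is then unique and $(d+1)$-nomial, in any dimension.
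\end{Example}

\section{The $n$-Marginals Martingale Transport}
\label{sect-n}

Let $\mu_1\preceq\ldots\preceq\mu_n$, and let $\Mc_n(\mu)$ be the set of laws of martingales $(X_1,\ldots,X_n)$ with these marginals. Given portfolios $\theta^1,\ldots,\theta^{n-1}$, consider the realized variance
\[
V:=\sum_{i=1}^{n-1}\big(\theta^i(X_i)\cdot(X_{i+1}-X_i)\big)^2 .
\]
With the portfolio of Example \ref{ex-basket}, this is the discretely monitored variance swap on a rebalanced basket.

\begin{Theorem}
Let $d=2$, and let $(\theta^i,\mu_i,\mu_{i+1})$ satisfy Assumption \ref{ass} for each $i<n$. Let $T^i$ be the optimal kernel given by Theorem \ref{thm-plane}. Then the trinomial Markov chain $\mu_1(dx_1)\prod_{i<n}T^i(x_i,dx_{i+1})$ is the unique maximizer of $\E[V]$ in $\Mc_n(\mu)$.
\end{Theorem}

\begin{proof}
This chain maximizes each term of $\E[V]$. Any maximizer must therefore do the same, so that $(X_i,X_{i+1})$ has law $\mu_i(dx)T^i(x,dy)$. The conditional law of $X_{i+1}$ given $X_1,\ldots,X_i$ is then carried by the affinely independent set $\supp T^i(X_i,\cdot)$, and has barycenter $X_i$. Hence it equals $T^i(X_i,\cdot)$.
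\end{proof}

\section{Proof of the main results}
\label{sect-proofs}

Assumption \ref{ass} is in force throughout. We write $\hat y:=(1,y)\in\R^{d+1}$, and $M(q):=\int yy^\top q(dy)$.

To avoid questions of measurability, {\it null} refers to outer Lebesgue measure. To {\it split} a set means to write it as the union of a null set and countably many subsets, called {\it pieces}. Almost every point $x$ of an arbitrary set $A$ is a point of outer density one, which we call a {\it density point}. At such a point, each unit vector is a limit of vectors $(x'-x)/|x'-x|$ with $x'\in A$ and $x'\to x$.

We use three classical facts. A finite convex function on an open set has a second order expansion a.e. (Alexandrov's theorem). It locally coincides with a $C^2$ function outside a set of arbitrarily small measure \cite{Alberti}. A monotone map on a subset of $\R^d$ has a maximal monotone extension, which is differentiable a.e. in its domain \cite{AA}; the map is therefore Lipschitz on each piece of some splitting.

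\subsection{The structure of contact sets}

We consider functions of the form
\begin{equation}\label{Q}
Q_x(y)=\tfrac12(\theta(x)\cdot y)^2-\ell_x(y),\qquad \ell_x(y)=k(x)+b(x)\cdot y .
\end{equation}
These are exactly the functions $c(x,y)-\varphi(x)-h(x)\cdot(y-x)$, through
\begin{equation}\label{dictionary}
\varphi(x)=\ell_x(x)-\tfrac12(\theta(x)\cdot x)^2,\qquad h(x)=b(x)-(\theta(x)\cdot x)\,\theta(x).
\end{equation}

\begin{Definition}
A contact family over $E\subset O$ consists of sets $\Gamma_x\subset\R^d$ and functions $Q_x$ of the form \eqref{Q}, $x\in E$, such that $x\in\ri\conv\Gamma_x$ and
\begin{equation}\label{contact}
Q_{x'}\le Q_x\ \mbox{ on }\ \Gamma_x,\qquad\mbox{for all }x,x'\in E.
\end{equation}
\end{Definition}

In this subsection we fix a contact family. The function $\Psi:=\sup_{x\in E}Q_x$ is convex, and $\Psi=Q_x$ on $\Gamma_x$. Since $x\in\ri\conv\Gamma_x$, any finite subset of $\Gamma_x$ is contained in the support of a finitely supported probability measure on $\Gamma_x$ with barycenter $x$. If $q$ and $q'$ are such measures for $x$ and $x'$, then \eqref{contact} gives
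\begin{align}
0&\le\int(Q_x-Q_{x'})\,d(q-q')\nonumber\\
&=\tfrac12\theta(x)\cdot M\theta(x)-\tfrac12\theta(x')\cdot M\theta(x')-(b(x)-b(x'))\cdot(x-x'),
\label{monotone}
\end{align}
where $M=M(q)-M(q')$.

\begin{Lemma}\label{lem-eigen}
For all $x\in E$ outside a null set, there is a matrix $L$ such that $L\hat y=(\theta(x)\cdot y)\,\hat y$ for all $y\in\Gamma_x$.
\end{Lemma}

\begin{proof}
Let $E'$ be the set of $x\in E$ for which some finitely supported signed measure $\alpha$ on $\Gamma_x$ annihilates the affine functions and satisfies $M(\alpha)\theta(x)\neq0$. If $x\notin E'$, every linear relation between the vectors $\hat y$, $y\in\Gamma_x$, also holds between the vectors $(\theta(x)\cdot y)\hat y$. So $L$ exists, and it remains to show that $E'$ is null.

For $x\in E'$, choose such an $\alpha$, and a finitely supported probability measure $q$ on $\Gamma_x$ with barycenter $x$ which charges all atoms of $\alpha$. For small $\eps$, the measures $q^\pm_x:=q\pm\eps\alpha$ are probability measures with barycenter $x$. Set
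\[
M_x^\pm:=M(q_x^\pm),\quad n(x):=D\theta(x)^\top(M_x^+-M_x^-)\theta(x)\neq0,\quad \Xi(x):=(x,b(x),M^+_x,M^-_x).
\]
For $x',x''\in E'$, apply \eqref{monotone} to $q^+_{x'}$ and $q^-_{x''}$. The mean value theorem gives $\xi\in[x',x'']$ with
\[
(x'-x'')\cdot\big[D\theta(\xi)^\top(M^+_{x'}-M^-_{x''})\theta(\xi)-b(x')+b(x'')\big]\ge0 .
\]
If $\Xi(x')$ and $\Xi(x'')$ lie in a small open neighborhood $V_x$ of $\Xi(x)$, the bracket is within $|n(x)|/2$ of $n(x)$. Exchanging $x'$ and $x''$, we obtain
\[
|(x'-x'')\cdot n(x)|\le\tfrac12|n(x)|\,|x'-x''| .
\]
Thus $\Xi^{-1}(V_x)$ lies in a Lipschitz graph over $n(x)^\perp$, and is null. Countably many of the sets $V_x$ cover $\Xi(E')$.
\end{proof}

\begin{Lemma}\label{lem-span}
The set of $x\in E$ such that $\Gamma_x$ spans can be split into pieces on which:
\\
{\rm (i)} $x\mapsto\ell_x$ is the restriction of a $C^2$ map,
\\
{\rm (ii)} $\Gamma_x$ consists of exactly $d+1$ points, at which $y\mapsto\theta(x)\cdot y$ takes distinct values.
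\end{Lemma}

\begin{proof}
{\it Step 1: regularity.} Using balls and simplices with rational data, we reduce to a piece $A$ with the following properties. It lies in a ball $B$ whose closure is in $O$. A fixed $d$-dimensional simplex $Z$, with vertices $z_0,\ldots,z_d$, lies in the interior of $\conv\Gamma_x$ for all $x\in A$. Finally, there are finitely supported probability measures $q^i_x$ on $\Gamma_x$, with barycenter $z_i$, such that the matrices $M(q^i_x)$ are bounded uniformly in $x\in A$. Define on $B$
\[
\Phi_i(x):=\sup_{x'\in A}\int\Big(\tfrac12(\theta(x)\cdot y)^2-\Psi(y)\Big)\,q^i_{x'}(dy).
\]
For $x\in A$, the integrand is at most $\ell_x(y)$, with equality on $\Gamma_x$. Hence $\Phi_i(x)=\ell_x(z_i)$ on $A$. The functions of $x$ under the supremum have uniformly bounded first and second derivatives, so $\Phi_i$ is finite and semiconvex on $B$. The values $\ell_x(z_i)$ determine $\ell_x$ linearly. After a further splitting, we obtain (i). From now on $\ell$ denotes the $C^2$ extension, and $Q_x$ is defined by \eqref{Q} for all $x\in B$.

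\medskip
{\it Step 2: the eigenvalue problem.} Discard the null set of points of $A$ which are not density points. For $x\in A$ and $y\in\Gamma_x$, the function $x'\mapsto Q_{x'}(y)$ attains its maximum over $A$ at $x$. Therefore
\begin{equation}\label{foc}
\nabla_xQ_x(y)=0,\qquad x\in A,\ y\in\Gamma_x .
\end{equation}
This means that $L(x)\hat y=(\theta(x)\cdot y)\hat y$, where
\[
L:=\begin{pmatrix}0&\theta^\top\\ (D\theta^\top)^{-1}\nabla k&(D\theta^\top)^{-1}Db^\top\end{pmatrix}
\]
is of class $C^1$ on $B$. Since $\Gamma_x$ spans, $L(x)$ is diagonalizable. Its eigenvalues are the values $s$ of $\theta(x)\cdot y$ on $\Gamma_x$, and the eigenspace of $s$ is spanned by the vectors $\hat y$ with $y$ in
\[
\Gamma_x^s:=\{y\in\Gamma_x:\theta(x)\cdot y=s\}.
\]
If all eigenvalues are simple, (ii) holds at $x$. Let $A_m$ be the set of $x\in A$ at which $L(x)$ has exactly $m\le d$ distinct eigenvalues. It suffices to prove that $A_m$ contains none of its density points. Suppose that $x\in A_m$ is one, and let $s$ be a multiple eigenvalue of $L(x)$.

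\medskip
{\it Step 3: smooth selections.} Let $\Pi(x')$ be the Riesz projection of $L(x')$ associated with a small circle around $s$, and set $s(x'):=\tr(L\Pi)(x')/\tr\Pi(x')$. Both are $C^1$ near $x$. For $x'\in A_m$ close to $x$, the matrix $L(x')$ has an eigenvalue near each of the $m$ eigenvalues of $L(x)$, hence exactly one. So $s(x')$ is an eigenvalue, and $\Pi(x')$ is the corresponding spectral projection.

Let $z$ be in the interior of $Z$. For such $x'$, write $z$ as a convex combination of points of $\Gamma_{x'}$ which gives positive weight to $\Gamma_{x'}^{s(x')}$. Then $\Pi(x')\hat z$ has a positive first coordinate, and is proportional to $(1,y_z(x'))$ for a point
\[
y_z(x')\in\conv\Gamma_{x'}^{s(x')}.
\]
This proportionality defines $y_z$ as a $C^1$ map near $x$. The vectors $\Pi(x)\hat z$ span the range of $\Pi(x)$. Hence the points $y_z(x)$ have the same affine hull as $\Gamma_x^s$, and this hull has dimension at least one.

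\medskip
{\it Step 4: convexity.} Complete the square:
\begin{equation}\label{square}
Q_{x'}(y)=H_{x'}(y)+\tfrac12\big(\theta(x')\cdot y-s(x')\big)^2 .
\end{equation}
Here $H_{x'}$ is an affine function of $y$, which depends on $x'$ in a $C^1$ way. Let $p(x')$ be its gradient. For $x'\in A_m$ close to $x$, we have $\Psi\ge Q_{x'}\ge H_{x'}$, with equalities on $\Gamma_{x'}^{s(x')}$. As $\Psi$ is convex, $\Psi=H_{x'}$ on the convex hull of this set. With $y=y_z(x)$ and $y'=y_{z'}(x')$, it follows that $H_x(y)\ge Q_{x'}(y)$ and $H_{x'}(y')\ge H_x(y')$. The sum of these inequalities is
\begin{equation}\label{key}
\big(p(x')-p(x)\big)\cdot\big(y_{z'}(x')-y_z(x)\big)\ \ge\ \tfrac12\big(\theta(x')\cdot y_z(x)-s(x')\big)^2 .
\end{equation}

First choose $z,z'$ with $f:=y_{z'}(x)-y_z(x)\neq0$. Divide \eqref{key} by $|x'-x|$, and let $x'\to x$ in $A_m$ in an arbitrary direction $v$. We get $f\cdot Dp(x)v\ge0$ for all $v$. Hence $Dp(x)$ is singular, and we fix a unit vector $v$ with $Dp(x)v=0$.

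Next take $z'=z$, and let $x'\to x$ in $A_m$ in this direction $v$. The left side of \eqref{key} is $o(|x'-x|^2)$. Since $\theta(x)\cdot y_z(x)=s(x)$, we deduce that the affine function
\[
\omega(y):=\big(D\theta(x)v\big)\cdot y-\partial_vs(x)
\]
vanishes at every $y_z(x)$, and hence on $\Gamma_x^s$. Finally, \eqref{foc} and \eqref{square} give
\[
\partial_vH_x(y)+(\theta(x)\cdot y-s)\,\omega(y)=0,\qquad y\in\Gamma_x,
\]
where $\partial_v$ acts on the variable $x$. The function $\partial_vH_x$ has gradient $Dp(x)v=0$, and it vanishes on $\Gamma_x^s$ by the last display. So it is zero, and $\omega$ also vanishes on $\Gamma_x\setminus\Gamma_x^s$. As $D\theta(x)v\neq0$, the set $\Gamma_x$ lies in a hyperplane. This is a contradiction.
\end{proof}

The next lemma provides derivatives of the hedge when $\Gamma_x$ does not span.

\begin{Lemma}\label{lem-lip}
Let $A$ be the set of $x\in E$ such that $\Gamma_x$ contains a point $y_x$ near which $\Psi$ is finite and at which it has a second order expansion. Then $A$ can be split into pieces on which $x\mapsto\ell_x$ is Lipschitz.
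\end{Lemma}

\begin{proof}
Choose a finitely supported probability measure $q_x$ on $\Gamma_x$, with barycenter $x$, which charges $y_x$. After splitting, $A$ lies in a compact ball of $O$, and there is $K$ such that, for $x\in A$, we have $|b(x)|\le K$, $\supp q_x\subset\{|y|\le K\}$, $q_x(\{y_x\})\ge1/K$, and
\[
\Psi(y_x+\eta)\le\Psi(y_x)+\nabla\Psi(y_x)\cdot\eta+K|\eta|^2\quad\mbox{for }|\eta|\le1/K .
\]
Let $x,x'\in A$ and $u:=Q_x-Q_{x'}$. Set $g(x):=D\theta(x)^\top M(q_x)\theta(x)-b(x)$. By \eqref{contact}, \eqref{monotone} and Taylor's formula,
\[
0\le\frac{u(y_x)}K\le\int u\,d(q_x-q_{x'})\le(g(x)-g(x'))\cdot(x-x')+C|x-x'|^2 .
\]
Thus $x\mapsto g(x)+Cx$ is monotone on $A$. After another splitting it is Lipschitz, and $u(y_x)\le C'|x-x'|^2$.

Since $Q_x$ touches $\Psi$ from below at $y_x$, their gradients agree there. The convexity of $Q_{x'}$ then gives
\[
0\le(\Psi-Q_{x'})(y_x+\eta)\le u(y_x)+\nabla u(y_x)\cdot\eta+K|\eta|^2\quad\mbox{for }|\eta|\le1/K .
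\]
The vectors $\nabla u(y_x)$ are uniformly bounded. We may therefore take $\eta=-t\nabla u(y_x)$ with a fixed small $t>0$, which yields $|\nabla u(y_x)|^2\le2u(y_x)/t$. Hence both $u(y_x)$ and $\nabla u(y_x)$ are $O(|x-x'|)$. As $\theta$ is Lipschitz on the ball, so is $\ell$ on $A$.
\end{proof}

\subsection{Local hedging and proof of Theorem \ref{thm-span}}
\label{sect-local}

Let $\P$ be optimal. We use the monotonicity principle, proved in \cite{BJ} for $d=1$ and in \cite{Zaev,BG} in general. It provides a Borel set $\Gamma$, with $\P(\Gamma)=1$, such that every finitely supported measure on $\Gamma$ maximizes the integral of $c$ among the measures with the same marginals and the same conditional barycenters. By linear programming duality, as in \cite{GKL}:

\medskip
\noindent{\bf (F)} {\it For each finite $\Gamma'\subset\Gamma$, there are functions $Q_x$ of the form \eqref{Q} such that $Q_{x'}(y)\le Q_x(y)$ whenever $(x,y),(x',y')\in\Gamma'$.}
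\medskip

Set $\Gamma_x:=\{y\in\supp\P_x:(x,y)\in\Gamma\}$. On a Borel set $E\subset O$ with $\mu(E)=1$, the measure $\P_x$ has barycenter $x$ and $\P_x(\Gamma_x)=1$. For $x\in E$, the set $\Gamma_x$ is then dense in $\supp\P_x$. Since a barycenter lies in the relative interior of the convex hull of the support,
\[
x\in C(x):=\ri\conv\supp\P_x=\ri\conv\Gamma_x .
\]
A {\it cell} is a nonempty set $D$ which is the interior of the convex hull of a finite set $Y^0$ of one of two types:

(a) $Y^0\subset\Gamma_{x_0}$ for some $x_0\in E$;

(b) $d=2$, and $Y^0$ consists of two points of $\Gamma_{x_0}$ and two points of $\Gamma_{x_1}$, where $x_0,x_1\in E$, such that the two corresponding open segments meet in exactly one point.

\begin{Lemma}\label{lem-local}
For each cell $D$, there are functions $Q_x$ such that $(\Gamma_x,Q_x)$ is a contact family over $E\cap D$.
\end{Lemma}

\begin{proof}
For $x\in E\cap D$, fix a finite set $Y_x\subset\Gamma_x$ with $x\in\conv Y_x$. Consider finite sets $\Gamma'\subset\Gamma$ which contain the pairs defining $Y^0$, and contain $\{x\}\times Y_x$ for each $x\in E\cap D$ occurring in $\Gamma'$. Apply (F). Adding a common affine function, we may assume that $\ell_{x_0}=0$. We claim that each $\ell_x$ is bounded independently of $\Gamma'$.

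In case (b), (F) bounds $\ell_{x_1}$ from below at the endpoints of the first segment, and from above at those of the second. Since the open segments meet, $\ell_{x_1}$ is bounded at all four points, and these span the plane.

In both cases, for $x\in E\cap D$, the inequalities (F) on $Y^0$ now bound $\ell_x$ from below on $D$. The inequalities $Q_{x_0}\le Q_x$ on $Y_x$ bound $\ell_x(x)$ from above. As $x$ is interior to $D$, the function $\ell_x$ lies in a compact set $\mathcal K_x$ which does not depend on $\Gamma'$.

The constraints \eqref{contact} are closed in $\prod_x\mathcal K_x$, and any finite number of them can be satisfied. Tychonoff's theorem concludes the proof.
\end{proof}

Let $U$ be the union of all cells. This open set is the union of countably many of them.

\begin{proof}[Proof of Theorem \ref{thm-span}]
If $x\in E$ and $\P_x$ spans, then $x$ lies in a cell of type (a) with $x_0=x$. Lemmas \ref{lem-local} and \ref{lem-span}, applied to countably many cells, give (i), because $\mu$ is absolutely continuous. For (ii), apply (i) to the optimal plan $(\P+\P')/2$. For $\mu$-a.e. $x$ such that $\P_x$ spans, the measures $\P_x$ and $\P'_x$ are carried by a common affinely independent set. They have the same barycenter, so they coincide.
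\end{proof}

\subsection{Proof of Theorem \ref{thm-plane}}

\begin{Lemma}\label{lem-segments}
Let $A\subset\R^2$ be Borel, and let $S(x)\ni x$ be open segments which depend on $x\in A$ in a Borel way. Assume that any two of them are disjoint or collinear, and that each line contains $S(x)$ for only countably many $x$. Then $A$ is null.
\end{Lemma}

\begin{proof}
After a countable Borel partition and a change of coordinates, there is $\delta>0$ such that $|x_1|\le\delta$ on $A$, and each $S(x)$ contains the graph over $[-\delta,\delta]$ of an affine function $g_x$ with slope in $[-1,1]$. The difference of two such functions does not change sign, so $|g_x-g_{x'}|\le2|g_x(0)-g_{x'}(0)|$ on $[-\delta,\delta]$. Hence the map $(t,g_x(0))\mapsto(t,g_x(t))$ is well defined and Lipschitz. It sends $A':=\{(x_1,g_x(0)):x\in A\}$ onto $A$. The set $A'$ is analytic, hence Lebesgue measurable, and its horizontal sections are countable. So $A'$ is null, and so is $A$.
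\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-plane}]
Let $\P$ be optimal, and keep the notation of Subsection \ref{sect-local}. Let $A$ be the Borel set of $x\in E$ such that $\supp\P_x$ lies in a line and contains at least three points. Let $e(x)$ be the direction of this line. We prove that $A$ is null by means of Lemma \ref{lem-segments}, with $S(x):=C(x)\cap\{y:|y-x|<1\}$.

\medskip
{\it Step 1: each line $\Lambda$ contains $C(x)$ for only countably many $x\in A$.} Identify $\Lambda$ with $\R$, and let $e$ be its direction. For each such $x$, there are $y^-,y^0,y^+\in\Gamma_x$ and rational numbers $r,r'$ with $y^-<r<y^0<r'<y^+$. Suppose that $x$ and $x'$ have the same pair $(r,r')$, and apply (F) to the six corresponding pairs. The function $Q_x-Q_{x'}$ is nonnegative at the two outer points of $x$, and nonpositive at the middle point of $x'$. It is therefore not strictly concave on $\Lambda$. By symmetry it is not strictly convex. Thus $(\theta(x)\cdot e)^2=(\theta(x')\cdot e)^2$. Since $\theta\cdot e$ is strictly monotone on $\Lambda\cap O$, at most two points $x$ correspond to each pair $(r,r')$.

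\medskip
{\it Step 2: $A\setminus U$ is null.} Suppose that $x,x'\in A$, and that $C(x)$ and $C(x')$ are not collinear and meet at $z$. Choose two points of $\Gamma_x$ whose open segment contains $x$ and $z$, and two points of $\Gamma_{x'}$ whose open segment contains $z$. They define a cell of type (b), and $x$ lies on one of its open diagonals. So $x\in U$. Hence Lemma \ref{lem-segments} applies to $A\setminus U$.

\medskip
{\it Step 3: $A\cap D$ is null for each cell $D$.} Take the contact family of Lemma \ref{lem-local}. Three collinear points give linearly dependent vectors $\hat y$, which cannot be eigenvectors with distinct eigenvalues. By Lemma \ref{lem-eigen}, the set $A\cap D$ therefore differs by a null set from the Borel set
\[
A_D:=\{x\in A\cap D:\ \theta(x)\cdot e(x)=0,\ \theta(x)\neq0\}.
\]
Suppose that $x,x'\in A_D$, and that $C(x)$ and $C(x')$ are not collinear and meet at $z$. Then $\theta(x)\cdot e(x)=0$ and $\theta(x')\cdot e(x)\neq0$. So $Q_{x'}-Q_x$ is strictly convex on the line of $C(x)$, and it is nonpositive on $\Gamma_x$. Hence $Q_{x'}(z)<Q_x(z)$. The reverse inequality holds by symmetry, which is absurd. Lemma \ref{lem-segments} thus applies to $A_D$.

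\medskip
We have shown that $\mu(A)=0$. Together with Theorem \ref{thm-span}, this proves that $\P_x$ is simplicial $\mu$-a.e., for every optimal $\P$. Uniqueness follows by applying this to the average of two optimal plans.
\end{proof}

\subsection{The optimal hedge and proof of Theorem \ref{thm-explicit}}

We use the duality theorem of \cite{BHP}, in the form given by Zaev \cite{Zaev} for continuous payoffs dominated by a sum of continuous integrable functions. It states that $P_2(\mu,\nu)$ is the infimum of $\mu(\varphi)+\nu(\psi)$ over the continuous triples satisfying \eqref{superhedge} on $O\times\R^d$, with $\varphi\in L^1(\mu)$, $\psi\in L^1(\nu)$ and $h$ bounded. The use of convex combinations in part (i) is standard, see \cite{BNT,DM2}.

\medskip
\noindent(i) Take a minimizing sequence, and set
\[
a^n_x(y):=\varphi_n(x)+h_n(x)\cdot(y-x),\qquad \zeta_n(x,y):=a^n_x(y)+\psi_n(y)-c(x,y)\ge0 .
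\]
Then $\E^{\hat\P}[\zeta_n]$ is bounded, and $\E^\P[\zeta_n]\to0$ for every optimal $\P$. By the theorem of Koml\'os \cite{Komlos}, we may pass to Ces\`aro means of a subsequence and assume that $\zeta_n$ has a finite limit $\hat\P$-a.s., hence $\mu\otimes\nu$-a.e. So there is a Borel set $E^0$, with $\mu(E^0)=1$, such that $\zeta_n(x,\cdot)$ converges $\nu$-a.e. for each $x\in E^0$.

Fix $x_0\in E^0$. Subtract $a^n_{x_0}$ from every $a^n_x$ and add it to $\psi_n$, which does not change $\zeta_n$. Now $\psi_n=\zeta_n(x_0,\cdot)+c(x_0,\cdot)$ converges on a Borel set $K$ with $\nu(K)=1$. For $x\in E^0$, the affine functions $a^n_x$ then converge $\nu$-a.e. They converge everywhere, because $\nu$ spans: it dominates the absolutely continuous law $\mu$ in convex order.

The limits define $(\varphi,h)$ on $E^0$ and $\psi$ on $K$. Elsewhere we set $\varphi=+\infty$, $h=0$ and $\psi=+\infty$. Then \eqref{superhedge} holds. The set $E^0\times K$ has full measure under every coupling of $\mu$ and $\nu$, so Fatou's lemma gives equality a.s. under every optimal plan.

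\medskip
\noindent(ii) Let $(\varphi,\psi,h)$ be an optimal hedge, and let $\P$ be optimal. Then
\begin{equation}\label{global}
Q_x(y):=c(x,y)-\varphi(x)-h(x)\cdot(y-x),\qquad\Gamma_x:=\{y\in\supp\P_x:Q_x(y)=\psi(y)\}
\end{equation}
define a contact family over a set of full $\mu$-measure, with $\P_x(\Gamma_x)=1$.

Let $\P^1,\P^2$ be optimal, and apply Lemma \ref{lem-eigen} to this family for $\P=(\P^1+\P^2)/2$. For $\mu$-a.e. $x$, the function $\theta(x)\cdot y$ takes at most $d+1$ values $s$ on $\Gamma_x$. For $j=1,2$, the vectors
\[
m^j_s:=\int_{\{\theta(x)\cdot y=s\}}\hat y\;\P^j_x(dy)
\]
satisfy $Lm^j_s=s\,m^j_s$ and $\sum_sm_s^j=\hat x$. The eigenspaces of $L$ are in direct sum. Hence $m^1_s=m^2_s$, and the nonzero $m^1_s$ are linearly independent. These vectors record the probability of each value of the gain, and the conditional mean of $Y$ given this value. So the conditional law of $Y_*$ given $X=x$ is simplicial, and is the same under $\P^1$ and $\P^2$. We call it $T_*(x,\cdot)$.

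Under an optimal plan, $(X,Y_*,Y)$ is a martingale and $R(X,Y_*)=R(X,Y)$. Therefore $\iint c(x,y)\,T_*(x,dy)\mu(dx)=P_2(\mu,\nu)$. Conversely, let $(X,Y_*,Y)$ be any martingale as in the statement. Jensen's inequality gives $\E[c(X,Y)]\ge\E[c(X,Y_*)]=P_2(\mu,\nu)$, so the law of $(X,Y)$ is optimal.

\medskip
\noindent(iii) Consider again the family \eqref{global}. The convex function $\Psi\le\psi$ is finite $\nu$-a.e., and the boundary of its domain is null. If $\nu$ is absolutely continuous, $\Psi$ thus has a second order expansion $\nu$-a.e., and Lemma \ref{lem-lip} applies to $\mu$-a.e. $x$. For a general $\nu$, Lemma \ref{lem-span} (i) applies to $\mu$-a.e. $x$ such that $\P_x$ spans.

In both cases, by \eqref{dictionary}, the Borel map $(\varphi,h)$ coincides on each piece with a locally Lipschitz map. Almost every point $x$ of the piece is a density point at which this map is differentiable. At such a point $(\varphi,h)$ is approximately differentiable, and $\nabla_xQ_x(y)=0$ for $y\in\Gamma_x$, as in \eqref{foc}. With $\eta=y-x$ and $R=\theta\cdot\eta$, this reads
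\[
R\,(D\theta^\top\eta-\theta)=\nabla\varphi-h+Dh^\top\eta ,
\]
which is \eqref{eigen}. Integrate $(1,y-x)$ against $\P_x$ over each level set of the gain. This writes $(1,0)$ as a sum of eigenvectors of $N(x)$ with distinct eigenvalues, and such a decomposition is unique. Its terms are the vectors $w_i(1,\eta_i)$, where $x+\eta_i$ are the atoms of $T_*(x,\cdot)$ and $w_i$ their weights. This proves \eqref{Tstar}.
\qed

\section{Complement: Failure of uniqueness in dimension three}
\label{sect-example}

We prove Proposition \ref{prop-three}, first for $d=3$. In the example, each $x$ sends part of its mass to one point and the rest to a segment orthogonal to $x$. A whole arc of points $x$ uses the same segment, and these points can exchange mass along it at no cost.

\medskip
\noindent{\bf The segments.} For $p\in\R^2$, let $f(p):=(p_1,p_2,1)$. Let $\beta>0$ be a constant to be chosen, and $u:=(|x|^2-1)/2$. Near $x^0:=(1,0,0)$, the equations
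\[
x\cdot f(p)=0,\qquad p_2=u+4p_1+\beta(u^2+p_1^2)
\]
define a smooth map $p(x)$ with $p(x^0)=0$. Writing $\xi=x-x^0$, we have
\begin{equation}\label{expansion}
p_1=-\xi_3+\xi_1\xi_3-\xi_2(\xi_1-4\xi_3)+O(|\xi|^3),\qquad p_2=\xi_1-4\xi_3+O(|\xi|^2).
\end{equation}
Let $\langle p,p'\rangle:=6p_1p_1'-2p_1p_2'-2p_2p_1'+6p_2p_2'$, so that $\langle p,p\rangle\ge4|p|^2$. Define
\[
Q_x(y):=\tfrac12(x\cdot y)^2+\langle p(x),(y_1,y_2)\rangle-\tfrac12\langle p(x),p(x)\rangle\,y_3 ,
\]
which has the form \eqref{Q}. Let $p=p(x)$, $p'=p(x')$ and $y=tf(p)$. Then $x\cdot y=0$ and $x'\cdot y=t\,(x_1',x_2')\cdot(p-p')$. Hence
\begin{equation}\label{ray}
Q_x(y)-Q_{x'}(y)\ge\tfrac t2\,(4-t|x'|^2)\,|p-p'|^2\ge0\qquad\mbox{if }1\le t\le3\mbox{ and }|x'|^2\le\tfrac43 .
\end{equation}

\medskip
\noindent{\bf The isolated point.} By \eqref{expansion},
\[
\nabla_xQ_{x^0}(y)=\big(y_1^2-2y_1+6y_2,\ \ y_1y_2,\ \ y_1y_3+2y_1-22y_2\big).
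\]
This vanishes at $y^0:=(2,0,-2)$, where its Jacobian determinant in $y$ equals $8$. So there is a smooth map $T$ near $x^0$, with $T(x^0)=y^0$, such that $\nabla_xQ_x(y)=0$ at $y=T(x)$. Moreover
\[
Q_x(y^0)=-4p_1-4u-4\beta(u^2+p_1^2)+\langle p,p\rangle+2(x_1-x_3)^2 .
\]
By \eqref{expansion}, the quadratic part of this function in $\xi$ is $\kappa(\xi)-4\beta(\xi_1^2+\xi_3^2)$, where the form $\kappa$ does not depend on $\beta$ and $\kappa(0,1,0)=-2$. We fix $\beta$ so large that this quadratic part is negative definite. On a small ball $B$ around $x^0$, the map $T$ is then a diffeomorphism onto its image, and $x'\mapsto Q_{x'}(T(x))$ is concave. Consequently
\begin{equation}\label{point}
Q_{x'}(T(x))\le Q_x(T(x)),\qquad x,x'\in B.
\end{equation}

\medskip
\noindent{\bf The martingale condition.} The map $p$ is constant, near $x$, along the circle $\{x':x'\cdot f(p(x))=0,\ |x'|=|x|\}$. The tangent to this circle is $v=x\times f(p(x))$. Differentiating $Q_x(y)$ in this direction, at $y=T(x)$, gives $(x\cdot T(x))(v\cdot T(x))=0$. The first factor is close to $2$. So $T(x)$ lies in the plane spanned by $x$ and $f(p(x))$, and
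\[
x=w(x)\,T(x)+(1-w(x))\,\tau(x)\,f(p(x))
\]
for smooth functions $w,\tau$ with $w(x^0)=\frac12$ and $\tau(x^0)=2$.

\medskip
\noindent{\bf The optimal plans.} Let $X$ have the uniform law $\mu$ on $B$, and set $g(X):=X_2-\E[X_2|p(X)]$. For small $B$, the map $(p_1,p_2,x_2)$ is a system of coordinates on $B$, by \eqref{expansion}. So $g$ is bounded and is not a.e. zero. Let $\P^\eps_x$ be the sum of $w(x)\delta_{T(x)}$ and of the image under $t\mapsto tf(p(x))$ of the measure
\[
\Big[(1-w(x))\Big(\tfrac12+\tfrac32(\tau(x)-2)(t-2)\Big)+\eps\,g(x)\big(3(t-2)^2-1\big)\Big]\mathbf 1_{[1,3]}(t)\,dt .
\]
For small $B$ and $|\eps|$, this is a probability measure with barycenter $x$. Since $\E[g(X)|p(X)]=0$, the second marginal $\nu$ of $\P^\eps:=\mu(dx)\P^\eps_x(dy)$ does not depend on $\eps$. It has compact support. It is absolutely continuous, because $p(X)$ has a density and both $T$ and $(t,p)\mapsto tf(p)$ are diffeomorphisms.

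Let $\Psi:=\sup_{x\in B}Q_x$, and let $(\varphi,h)$ be given by \eqref{dictionary}. The triple $(\varphi,\Psi,h)$ is bounded on the supports, and satisfies \eqref{superhedge} for $x\in B$. By \eqref{ray} and \eqref{point}, equality holds $\P^\eps$-a.s. Hence the distinct plans $\P^\eps$ are all optimal.

\medskip
\noindent{\bf Higher dimensions.} For $d>3$, take the marginals $\mu\otimes\rho$ and $\nu\otimes\rho$, where $\rho$ is uniform on a ball of $\R^{d-3}$. The last $d-3$ coordinates of any martingale coupling have the same law at both dates, so they do not move. The gain $X\cdot(Y-X)$ thus involves only the first three coordinates. The products of the plans $\P^\eps$ with the identity coupling of $\rho$ are therefore optimal.
\qed

\end{document}
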